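# Hermite projections of scalar McKean–Vlasov densities: rigidity of exponential decay and the exact rate for a Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bounds for multilevel projection methods for McKean–Vlasov SDEs assume that the Hermite coefficients $\gamma_k(t)$ of the density decay exponentially. We determine when this happens for one-dimensional equations with additive noise and a Lipschitz convolution kernel $Q$. It happens on a set of times of positive measure if and only if the initial law $\mu_0$ is sub-Gaussian and either $Q$ is affine or $Q*\mu_0$ is constant. The assumption therefore fails for the standard test kernel $Q(x)=e^{-x^2/2}$. For this kernel, with a compactly supported or Gaussian initial law, we prove that $\limsup_k \log|\gamma_k(t)|/\sqrt{2k\log k}=-1$ for almost every $t>0$. At such times, accuracy $\epsilon$ for the density takes $(\frac14+o(1))|\log\epsilon|^2/\log|\log\epsilon|$ basis functions along a sequence $\epsilon\to0$, although $O(|\log\epsilon|)$ suffice for the dynamics.

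## 1 Introduction

The coefficients of a McKean–Vlasov SDE depend on the law of its solution, so a numerical method has to represent that law. Let $W$ be a real Brownian motion, let $\sigma>0$, and let $X_0$ be integrable and independent of $W$. We consider

$$
dX_t=b(t,X_t)\,dt+\sigma\,dW_t,\qquad b(t,x)=\int\bar b(x,u)\,\mu_t(du),\qquad \mu_t=\mathrm{Law}(X_t). \tag{1}
$$

Let $(\varphi_k)_{k\ge0}$ be the orthonormal Hermite functions. Belomestny and Schoenmakers [6] proposed to replace the density $\mu_t$ by

$$
\mu_t^K=\sum_{k\le K}\gamma_k(t)\varphi_k,\qquad \gamma_k(t)=\mathbb E[\varphi_k(X_t)].
$$

Belomestny, Szpruch and Tan [7] combined this projection with iterative multilevel Monte Carlo. They give the cost bounds $O(\epsilon^{-2}|\log\epsilon|^4)$ for expectations and $O(\epsilon^{-2}|\log\epsilon|^5)$ for the density. Both bounds take $K$ of order $|\log\epsilon|$, on the strength of the assumption

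$$
|\gamma_k(t)|\le Ce^{-ck}. \tag{AD}
$$

In [7], (AD) is viewed as a consequence of smoothness of the coefficients. We ask which equations actually satisfy it.

For convolution kernels $\bar b(x,u)=Q(x-u)$ with $Q$ Lipschitz, Theorem 1 shows that (AD) forces the drift to be affine in $x$. This is so even if (AD) is assumed only on a set of times of positive logarithmic capacity, with constants depending on $t$. The same holds for Lipschitz kernels of finite rank that are entire in $x$.

In particular, (AD) fails for $Q(x)=e^{-x^2/2}$, the convolution example of [1, 6, 7]. Theorem 2 gives the true rate. If $Q(x)=\lambda e^{-x^2/(2\ell^2)}$ with $\lambda\ne0$, and $X_0$ is a bounded variable plus an independent, possibly degenerate, Gaussian, then

$$
\limsup_{k\to\infty}\frac{\log|\gamma_k(t)|}{\sqrt{2k\log k}}=-\ell \tag{2}
$$

for all $t>0$ outside a set of capacity zero. The constant does not depend on $t$, $\sigma$, $\lambda$ or the initial law. Section 4 draws the consequences for the choice of $K$.

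The Hermite coefficients of a function whose complex growth is known are well understood; see Hille [12], Boyd [9], and Wang and Zhang [17]. Our task is to find that growth for the solution of a nonlinear equation, and above all to bound it from below. Upper bounds for the spectra of entire solutions of nonlinear dissipative equations appear in Bardos et al. [4]. The closest lower bounds we know concern ordinary differential equations $f''+Af'+Bf=0$ with $A$ transcendental, where Langley [14] and Gundersen [11] give conditions that exclude solutions of finite order.

We start from an observation used in that theory: a solution of moderate growth cannot grow where the first-order coefficient is very large. Here it says that the flux $b\mu$, continued to complex $x$, is almost constant wherever $b$ is very large. For Theorem 1, we show that the plane has no room for both such a region and a region where the flux grows. For Theorem 2, we join that region to the real axis by paths along which $\operatorname{Re}\int b\,dz$ decreases, and apply the maximum principle inside the resulting closed curve.

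## 2 Exponential decay of the projection coefficients

**Assumptions.** A law is *sub-Gaussian* if it integrates $e^{ax^2}$ for some $a>0$. We use the following conditions.

- **(Conv)** $\bar b(x,u)=Q(x-u)$, where $Q$ is Lipschitz.
- **(Sep)** $\bar b(x,u)=\sum_{j\le n}\alpha_j(x)\psi_j(u)$ is Lipschitz, the $\psi_j$ are Lipschitz, and the $\alpha_j$ extend to entire functions.
- **(Gauss)** (Conv) holds with $Q(x)=\lambda e^{-x^2/(2\ell^2)}$, where $\lambda\neq0$ and $\ell>0$. Moreover $\mu_0=\nu*N(0,s_0)$, where $\nu$ has compact support and $s_0\ge0$.

After a linear change of time we may take $\sigma=1$. We write $\mu(t,x)$ for the density, $g_s$ for the $N(0,s)$ density, and $z=x+iy$. A prime denotes $\partial_z$. The letter $D$ denotes an open disc of complex times centred on $(0,\infty)$, which we shrink when necessary. Positive constants $a,A,c,C$ may change from line to line.

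**Tools.** We rely on five published results.

- **(T1)** *Two-constants theorem* [16, §4.3]. Let $E\subset D\cap\mathbb R$ be compact with positive capacity, and let $D'\Subset D$. There is $\omega\in(0,1)$ such that $\sup_{D'}|f|\le(\sup_E|f|)^\omega(\sup_D|f|)^{1-\omega}$ for all bounded holomorphic $f$ on $D$.
- **(T2)** *Compactness* [13, Theorems 3.2.12–13]. Let $u_j$ be subharmonic on $\mathbb C$ and locally uniformly bounded above. Unless $u_j\to-\infty$ locally uniformly, a subsequence converges in $W^{1,1}_{\rm loc}$ to a subharmonic $u$. Along it, $\limsup_j\sup_S(u_j-h)\le\sup_S(u-h)$ for compact $S$ and continuous $h$.
- **(T3)** *Ahlfors–Heins theorem* [8, Chapter 7]. Let $f\not\equiv0$ be holomorphic and of exponential type in the upper half-plane, and continuous up to the boundary. If $\int\log^+|f(x)|(1+x^2)^{-1}dx<\infty$, then there is a real $c$ such that $r^{-1}\log|f(re^{i\theta})|\to c\sin\theta$ for almost every $\theta$.
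- **(T4)** *Beurling's estimate* [16, §4.5]. Let $u\le M$ be subharmonic on $|z|<\varrho$, where $M\ge0$. If $u\le0$ somewhere on each circle $|z|=s<\varrho$, then $u(z)\le\frac4\pi M\sqrt{|z|/\varrho}$.
- **(T5)** *Gaussian bound* [15]. For unit noise and a drift that is continuous and uniformly Lipschitz in $x$, the transition density satisfies $p(t,u,x)\le Ct^{-1/2}e^{-c|x-\theta_t(u)|^2/t}$ on bounded time intervals. Here $\theta_t$ is the flow of the drift.

Sets of capacity zero have Hausdorff dimension zero, and countable unions of such sets again have capacity zero.

For a nonconstant entire $f$, put $M_f(r)=\log\max_{|z|=r}|f|$. Suppose $M_f(r)=O(r^\rho)$. Then $f$ has $O(r^\rho)$ zeros in $|z|\le r$, and $|f'/f|$ is bounded there by a power of $r$ outside a set of area at most $1$. An entire quotient of two such functions satisfies the same growth bound. There are also radii $r_j\to\infty$ with

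$$
M_f(sr_j)\le2s^\rho M_f(r_j),\qquad s\ge1. \tag{3}
$$

Indeed, choose $r_j\ge j$ at which $M_f(r)/r^\rho$ is at least half of its supremum over $r\ge j$.

**Analysis of projections.** The first lemma translates between coefficients and complex growth, using Bargmann's transform [5]. Part (a) is the classical description of the Gelfand–Shilov space $S^{1/2}_{1/2}$.

**Lemma 1.** *Let $f$ be a finite complex measure on $\mathbb R$, identified with its density when it has one, and let $c_k=\int\varphi_k\,df$.*

*(a) The following are equivalent: $|c_k|\le Ce^{-ck}$; $f$ is entire with $|f(z)|\le Ce^{-ax^2+Ay^2}$; both $f$ and $\hat f$ are $O(e^{-ax^2})$ on $\mathbb R$.*

*(b) Suppose $|f(x)|\le Ce^{-ax^2}$ on $\mathbb R$, and $f$ is holomorphic with $|f|\le e^M$ on $|y|\le Y$. Then for $k\ge1$,*

$$
|c_k|\le Ck^{1/4}\Big(e^{-ck^{2/3}}+e^{M+Y^2/2-Y\sqrt{2k-k^{2/3}}}\Big).
$$

*(c) Suppose $|c_k|\le Ce^{-\vartheta\sqrt{2k\log k}}$ with $\vartheta>0$. Then $f$ is entire and $\log|f(z)|\le C_\kappa e^{\kappa y^2}$ for every $\kappa>1/(2\vartheta^2)$.*

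*The constants in each conclusion depend only on those in the hypothesis.*

*Proof.* We have $\sum_k\varphi_k(z)\zeta^k/\sqrt{k!}=\pi^{-1/4}\exp(-z^2/2+\sqrt2z\zeta-\zeta^2/2)$. Write $\sqrt2\zeta=p+i\xi$ and apply Cauchy's estimate on $|\zeta|^2=k$. By Stirling's formula,

$$
|\varphi_k(z)|\le C(1+k)^{1/4}\exp\Big(\tfrac12y^2+\sqrt{2k}\,|y|-\tfrac12(|x|-\sqrt{2k})_+^2\Big), \tag{4}
$$

$$
|c_k|\le C(1+k)^{1/4}\max_{p^2+\xi^2=2k}|V(p,\xi)|,\qquad V(p,\xi)=\int e^{-(x-p)^2/2+i\xi x}\,df(x). \tag{5}
$$

The Hermite series converges to $f$ as a tempered distribution.

(a) Summing (4) shows that the first condition implies the second. Shifting the contour in the Fourier integral then gives the third. The third gives $|V|\le C\min(e^{-cp^2},e^{-c\xi^2})$, so (5) yields the first.

(b) If $|p|\ge k^{1/3}$, use $|V|\le Ce^{-cp^2}$. Otherwise move the integral defining $V$ to the line $y=Y\operatorname{sgn}\xi$.

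(c) By (4), the terms with $\vartheta\sqrt{\log k}\ge|y|+1$ sum to $O(e^{y^2/2})$. The remaining terms have $\sqrt k\le e^{(|y|+1)^2/(2\vartheta^2)}$, and (4) bounds their sum as claimed. ∎

Next we make time complex. The shift that grows linearly in time is a familiar device in analyticity proofs; see [10].

**Lemma 2.** *Assume (Conv) or (Sep), and let $\mu_0$ be sub-Gaussian. Every $t_0>0$ is the centre of a disc $D$ to which $t\mapsto\mu(t,x)$ extends holomorphically, with $|\mu|\le Ce^{-ax^2}$. Under (Conv), $\mu$ extends holomorphically to $D\times\{|y|<y_0\}$ for some $y_0>0$, with the same bound.*

*Proof.* By (T5), $\mu(t,x)\le Ce^{-2ax^2}$ for $t\in[t_0/2,2t_0]$. Take $\Lambda>4a^2$ and $\delta\le\min(1,t_0,a/(2\Lambda))$, and put $t_1=t_0-\delta/2$. For real $\zeta$, the function $m(s)=\mu(t_1+s,\cdot+\zeta s)$ satisfies Duhamel's formula

$$
m(s)=g_s(\cdot+\zeta s)*\mu_{t_1}-\int_0^s g'_{s-s'}\big(\cdot+\zeta(s-s')\big)*\big(b[m(s')]\,m(s')\big)\,ds', \tag{6}
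$$

where $b[m](x)=\int\bar b(x,u)m(u)\,du$. Under (Sep) we use only $\zeta=0$.

We solve (6) for complex $|\zeta|<1$, $0<|s|<\delta$ and $|\arg s|<\pi/4$, integrating along the segment $[0,s]$. We work with continuous functions that are holomorphic in $(s,\zeta)$, with the norm $\|m\|=\sup e^{(a-\Lambda|s|)x^2}|m|$. Then $|b[m]|\le C\|m\|(1+|x|)$, and

$$
|g_s(u+\zeta s)|+|s|^{1/2}|g_s'(u+\zeta s)|\le C|s|^{-1/2}e^{-u^2/(4|s|)}.
$$

For $0<\alpha\le a$, $0<\varrho\le1$ and $j=0,1$, a Gaussian integration gives

$$
\int\varrho^{-1/2}e^{-u^2/(4\varrho)}(1+|x-u|)^je^{-\alpha(x-u)^2}du\le C(1+|x|)^je^{-(\alpha-4a^2\varrho)x^2}.
$$

Hence the first term in (6) has norm at most $C$. The second term is a bilinear map of norm at most

$$
C\sup_x\int_0^\delta\varrho^{-1/2}(1+|x|)e^{-(\Lambda-4a^2)\varrho x^2}d\varrho\le C\big(\sqrt\delta+(\Lambda-4a^2)^{-1/2}\big).
$$

These constants do not depend on $\Lambda$ or $\delta$. For large $\Lambda$, equation (6) is therefore a contraction on a fixed large ball. The same estimate for real $(s,\zeta)$ identifies the fixed point with $\mu(t_1+s,x+\zeta s)$. This provides the extensions. ∎

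**Remark 1.** Under (Conv) with sub-Gaussian $\mu_0$, Lemmas 1(b) and 2 give $|\gamma_k(t)|\le Ce^{-c\sqrt k}$ locally uniformly in $t>0$. So, by (2), the smoothness of the Gaussian kernel improves the exponent only by a factor of order $\sqrt{\log k}$.

### 2.1 Analysis of the flux

Suppose that the conclusion of Lemma 2 holds on a strip, and that $\mu$ and $b$ extend holomorphically to $D\times\mathbb C$. Put $F(t,z)=\int_{-\infty}^z\mu(t,w)\,dw$. Integrating the Fokker–Planck equation and continuing analytically gives

$$
J:=b\mu=\tfrac12\mu'-\partial_tF\qquad\text{on }D\times\mathbb C. \tag{7}
$$

We say that a holomorphic $f$ on $D\times\mathbb C$ has *uniformly finite order* if $\log|f(t,z)|\le C(1+|z|)^\rho$. A real $t_0\in D$ is *regular* for $f$ if $f(t_0,\cdot)\not\equiv0$ and the following holds. For each integer $p\ge1$ there is $q$ such that, for all large $r$,

$$
\Big|\frac{f(t,z)}{f(t_0,z)}-1\Big|\le\frac12 \tag{8}
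$$

whenever $|t-t_0|\le r^{-q}$, $|z|\le r$, and $z$ is at distance at least $r^{-p}$ from the zeros of $f(t_0,\cdot)$.

**Lemma 3.** *If $f\not\equiv0$ has uniformly finite order, then almost every real $t_0\in D$ is regular.*

*Proof.* The times at which $f(t,\cdot)\equiv0$ are isolated. Fix any other real $t_*$, a disc $\{|t-t_*|\le4\varrho\}\subset D$, and $I=[t_*-\varrho,t_*+\varrho]$. For $|z|\le2r$ put $N(z)=C(1+2r)^\rho-\log|f(t_*,z)|\ge0$. Circular means of a subharmonic function increase, so $\int_{|z|\le2r}N\,dA\le Cr^{\rho+2}$.

Fix $z$ and divide $f(\cdot,z)$ by its Blaschke product in $|t-t_*|<3\varrho$. By Jensen's formula and Harnack's inequality,

$$
\log|f(t,z)|=\sum_{i\le n}\log|t-t_i|+H(t)\quad\text{on }|t-t_*|\le2\varrho,\qquad n+|\nabla H|\le CN(z).
$$

For $\tau=r^{-q}$ set $\Delta(t_0,z)=\sup_{|t-t_0|\le\tau}\log|f(t,z)/f(t_0,z)|\ge0$. Since $\log(1+u)\le\sqrt u$, we have $\Delta\le CN\tau+\sum_i(\tau/|t_0-t_i|)^{1/2}$. Hence

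$$
\int_I\int_{|z|\le2r}\Delta\,dA\,dt_0\le Cr^{\rho+2-q/2}.
$$

Take $q=2\rho+4p+8$. By the Borel–Cantelli lemma, almost every $t_0\in I$ satisfies $\int_{|z|\le 2r}\Delta\,dA\le r^{-2p}$ for all large dyadic $r$. The function $\Delta(t_0,\cdot)$ is subharmonic away from the zeros of $f(t_0,\cdot)$. So $\Delta\le1$ at the points $z$ in (8). Schwarz's lemma now gives (8) for $|t-t_0|\le\tau/8$. Increasing $q$ covers all large $r$. ∎

We shall pass to limits of rescaled subharmonic functions, as in Azarin's theory [3].

**Lemma 4.** *Suppose that (7) holds, $\mu$ has uniformly finite order, $t$ is regular for $\mu$, and $b(t,\cdot)\not\equiv0$. Let $r_j\to\infty$ and $T_j\ge1$, and suppose that $w_j(z)=T_j^{-1}\log|J(t,r_jz)|$ converges to $w$ in $W^{1,1}_{\rm loc}$. If $\log|b(t,r_jz)|/\log r_j\to+\infty$ almost everywhere on a set $S$, then $\nabla w=0$ almost everywhere on $S$.*

*Proof.* Differentiating (7) gives

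$$
\frac{J'}J=\frac1b\Big(\frac{\mu''}{2\mu}-\frac{\partial_t\mu}{\mu}\Big).
$$

On $|z|\le r$, outside a set of area $O(1)$, the bracket is bounded by a power of $r$. For the first term, this follows from the bound on logarithmic derivatives applied to $\mu$ and $\mu'$. For the second, use (8) with $p$ large and Cauchy's estimate. Since $|\nabla w_j(z)|\le r_j|J'/J|(t,r_jz)$, it follows that $\nabla w_j\to0$ locally in measure on $S$. ∎

**Theorem 1.** *Assume (Conv) or (Sep). Let $\mathcal E$ be the set of $t>0$ for which $\limsup_k|\gamma_k(t)|^{1/k}<1$. The following are equivalent.*

1. *$\mathcal E$ has positive logarithmic capacity.*
2. *$\mathcal E=(0,\infty)$.*
3. *$\mu_0$ is sub-Gaussian and $b(t,\cdot)$ is affine for every $t\ge0$.*

*Under (Conv), they hold if and only if $\mu_0$ is sub-Gaussian and either $Q$ is affine or $Q*\mu_0$ is constant.*

*Proof.* Suppose that 3 holds, with $b(t,x)=\beta_0(t)+\beta_1(t)x$. Then

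$$
X_t=e^{\int_0^t\beta_1}X_0+G_t, \tag{9}
$$

where $G_t$ is a nondegenerate Gaussian independent of $X_0$. Lemma 1(a) gives 2, and 2 implies 1. We now assume 1.

*Complex times.* By Lemma 1(a), some $\mu_t$ is sub-Gaussian. Gronwall's lemma, run backwards, gives $|X_0|\le C(1+|X_t|+\sup_{s\le t}|W_s|)$. So $\mu_0$ is sub-Gaussian and Lemma 2 applies.

The set $\mathcal E$ is a countable union of compact sets, each lying in a disc from Lemma 2, on which (AD) holds with fixed constants. One of these sets has positive capacity. The $\gamma_k$ are holomorphic and uniformly bounded on its disc. By (T1) and Lemma 1(a), after shrinking the disc,

$$
|\mu(t,z)|\le Ce^{-ax^2+Ay^2}\qquad\text{on }D\times\mathbb C. \tag{10}
$$

The drift is holomorphic on $D\times\mathbb C$. This is clear under (Sep), and under (Conv) we have $b(t,z)=\int Q(u)\mu(t,z-u)\,du$. Thus (7) holds. By Cauchy's estimates and $\int\partial_t\mu\,dx=0$, the flux $J$ also satisfies a bound of the form (10). Therefore $b=J/\mu$ has $M_b(r)=O(r^2)$.

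*Rescaling.* Fix a time that is regular for $\mu$, and suppose that $b=b(t,\cdot)$ is not a polynomial. Then $M_b(r)/\log r\to\infty$. Choose $r_j$ by (3) with $f=b$ and $\rho=2$. By (T2), along a subsequence,

$$
\frac{\log^+|b(r_jz)|}{M_b(r_j)}\to v,\qquad \frac{\log|J(r_jz)|}{r_j^2}\to w
$$

in $W^{1,1}_{\rm loc}$ and almost everywhere. The second sequence cannot tend to $-\infty$ locally uniformly, because it tends to $0$ at $z_0/r_j$ whenever $J(z_0)\ne0$. Both limits are subharmonic and symmetric under conjugation, and

$$
0\le v\le2\max(1,|z|^2),\qquad\sup_{|z|\le1}v\ge1,\qquad w\le-ax^2+Ay^2.
$$

In particular $w$ is nonconstant, hence unbounded above. By Lemma 4, $\nabla w=0$ almost everywhere on $\{v>0\}$.

Choose $L>0$ such that $\{v>0,\ |w|<L\}$ has positive area. Set

$$
\chi=(L-|w|)_+,\qquad u_1=\chi v,\qquad u_2=(w-L)_+.
$$

Locally bounded subharmonic functions lie in $H^1_{\rm loc}$. Applying this to $v$ and $\max(w,-L)$ shows that $\chi,u_1,u_2\in H^1_{\rm loc}\cap L^\infty_{\rm loc}$. Almost everywhere we have $v\nabla\chi=0$ and $\nabla v\cdot\nabla\chi=0$. So, for every test function $\phi\ge0$,

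$$
\int\nabla u_1\cdot\nabla\phi=\int\nabla v\cdot\nabla(\chi\phi)\le0.
$$

Thus $u_1$ and $u_2$ are nonzero, nonnegative and weakly subharmonic. They satisfy $u_1u_2=0$ and $u_i\le C(1+|z|^2)$. For large $|z|$, both vanish in a fixed sector around each half of the real axis, because $w<-L$ there.

*Counting angles.* We use Carleman's argument, in the form given by Alt, Caffarelli and Friedman [2]. Let $E_i(r)=\int_{|z|<r}|\nabla u_i|^2$. Then $E_i(r)>0$ for large $r$, and $E_i(r)\le Cr^4$ by Caccioppoli's inequality.

Let $\theta_i(r)$ be the angular measure of $\{u_i>0\}$ on the upper half of the circle $|z|=r$. There is $\eta>0$ such that $\theta_1+\theta_2\le\pi-\eta$ for almost all large $r$. By subharmonicity, and by Wirtinger's inequality on each arc where $u_i>0$,

$$
E_i(r)\le\int_{|z|=r}u_i\,\partial_ru_i\,|dz|\le\frac{r\theta_i(r)}{2\pi}\int_{|z|=r}|\nabla u_i|^2|dz|=\frac{r\theta_i(r)}{2\pi}E_i'(r).
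$$

It follows that

$$
r\frac{d}{dr}\log(E_1E_2)\ge\frac{2\pi}{\theta_1}+\frac{2\pi}{\theta_2}\ge\frac{8\pi}{\pi-\eta}>8.
$$

This contradicts $E_1E_2\le Cr^8$.

Hence $b(t,\cdot)$ is a polynomial, and it is affine because it is Lipschitz. By Lemma 3 this holds for almost every real $t\in D$. The second differences of $b(t,\cdot)$ are real analytic in $t>0$ by Lemma 2, and continuous at $t=0$. They therefore vanish for all $t\geq0$, which proves 3.

*Convolution kernels.* If $Q$ is affine, so is $b$. If $Q*\mu_0\equiv c$, then $X_0+ct+W_t$ solves (1), and $b\equiv c$.

Conversely, assume 3 with $Q$ not affine. The support of the distribution $\hat Q$ contains some $\xi_0\ne0$, while $\hat Q\hat\mu_t$ is supported in $\{0\}$. So $\hat\mu_t(\xi_0)=0$ for all $t>0$. By (9), $\hat\mu_0(\xi_0e^{\int_0^t\beta_1})=0$. The function $\hat\mu_0$ is entire, so its zeros are isolated. Hence $\beta_1\equiv0$, and $Q*\mu_0$ is constant. ∎

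**Example 1.** The kernel $\bar b(x,u)=\sin(x)\varphi_0(u)$ has only one nonzero Hermite coefficient in $u$. Its drift $\gamma_0(t)\sin x$ is never affine, so (AD) fails. Thus, with additive noise, exponential decay of the coefficients of the drift kernel does not pass to the density; compare the sufficient condition suggested in [7, Section 4]. On the other hand, $Q=\sin$ with $\mu_0$ uniform on $[0,2\pi]$ has $Q*\mu_0=0$, and here $\mathcal E=(0,\infty)$.

**Remark 2.** Some condition such as (Conv) or (Sep) is needed. The density proportional to $(1+x^2)e^{-x^2}$ satisfies (AD), and it is stationary for the drift $x/(1+x^2)-x$. Dimension one is also needed. In the plane, a kernel $\nabla^\perp\Psi$ with $\Psi$ radial has no effect on the evolution of a centred isotropic Gaussian.

## 3 Main result for the Gaussian kernel

We assume (Gauss) throughout this section. Lemmas 5–8 and Proposition 1 are statements about the complex growth of $\mu$ and $b$. In them we rescale space and time so that $\ell=\sigma=1$. By Lemma 2, the drift is holomorphic on $D\times\mathbb C$ and

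$$
|b(t,z)|\le Ce^{y^2/2-ax^2}. \tag{11}
$$

**Lemma 5.** *Every $t_0>0$ is the centre of a disc $D$ such that $\mu$ is holomorphic on $D\times\mathbb C$ and $\log|\mu(t,z)|\le C(1+y^2)e^{y^2/2}$.*

*Proof.* Shrink $D$ so that Lemma 2 applies at $t-\tau$ for all $t\in D$ and $0\le\tau\le\tau_0$. By analytic continuation, (6) holds with $t_1=t-\tau$, for $0\le s\le\tau$ and real $\zeta$. Replace $b[m(s')]$ by the known function $b(t_1+s',\cdot+\zeta s')$. This gives a linear Volterra equation whose data are entire in $\zeta$. For $\eta=\operatorname{Im}\zeta$,

$$
\|g_s(\cdot+\zeta s)\|_1=e^{\eta^2s/2},\qquad\|g_s'(\cdot+\zeta s)\|_1\le(s^{-1/2}+|\eta|)e^{\eta^2s/2}.
$$

The Neumann series therefore converges in the supremum norm, locally uniformly in $(t,\zeta)$. This gives the extension.

Now take $\zeta=iy/\tau$. By (11), the drift is bounded by $q=Ce^{y^2/2}$. In the norm $\sup_se^{-(\eta^2/2+\Lambda)s}\|m(s)\|_\infty$, the Volterra operator has norm at most $q(\sqrt{\pi/\Lambda}+|\eta|/\Lambda)$. This is at most $1/2$ when $\Lambda=16\pi q^2+4q|\eta|$. Hence

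$$
\log|\mu(t,z)|\le C+\frac{y^2}{2\tau}+16\pi q^2\tau+4q|y|.
$$

Choose $\tau=\tau_0e^{-y^2/2}$. ∎

We shall show that the constant $1/2$ in this bound cannot be lowered. For this we need the growth of $b$ in every direction.

**Lemma 6.** *Fix a real $t>0$. Then $\mu(t,\cdot)$ is bounded on $\{|y|\le\theta|x|\}$ for every $\theta<1$. Moreover $\log|b(t,z)|\le C(1+|z|^{12/7})$ on the diagonals $|y|=|x|$.*

*Proof.* First suppose $s_0>0$. The constants below are uniform for $s_0$ in a bounded range.

Fix a horizontal strip, and consider the holomorphic functions on it with $\sup e^{2|x|}|f|<\infty$. On this space, convolution with $g_s$ and multiplication by $b(s,\cdot)$ are bounded, and convolution with $g_s'$ has norm $O(s^{-1/2})$. Solving the linear Duhamel equation there shows that $s\mapsto\mu_s$ is continuous in this space, including at $s=0$. This justifies the contour deformations below.

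For $\delta\in(0,1)$ and $H>0$, let $\Gamma$ be the graph $y=\min\{(1-\delta)(|x|-L)_+,H\}$, where $[-L,L]$ contains the support of $\nu$. Then

$$
\mu(s,z)=(g_{s+s_0}*\nu)(z)-\int_0^s\!\!\int_\Gamma g'_{s-s'}(z-w)(b\mu)(s',w)\,dw\,ds',\qquad b(s,z)=\int_\Gamma Q(z-w)\mu(s,w)\,dw.
$$

For $z,w\in\Gamma$ we have $\operatorname{Re}\big((z-w)^2\big)\ge\delta(\operatorname{Re}(z-w))^2$. Put $n(s)=\int_\Gamma e^{\sqrt\delta|x|}|\mu(s,z)||dz|$. The real part of $\Gamma$ carries mass at most $1$. So, as long as $n\le e^{\sqrt\delta L}$,

$$
\int_\Gamma|\mu(s,z)||dz|\le2, \tag{12}
$$

and $|b|\le2|\lambda|$ on $\Gamma$. Integrating the Gaussian kernels then gives

$$
n(s)\le C\delta^{-1/2}+C\delta^{-1}\int_0^s(s-s')^{-1/2}n(s')\,ds'.
$$

By the singular Gronwall lemma, $n(s)\le e^{C_1\delta^{-2}}$, where $C_1$ can be taken large and independent of $L,H,\delta$. Set $L=2C_1\delta^{-5/2}$. Since $n$ is continuous and $n(0)\le C\delta^{-1/2}$, the threshold $e^{\sqrt\delta L}$ is never reached. Thus (12) holds on $[0,t]$.

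Apply (12) to the horizontal parts of $\Gamma$ and their conjugates, and integrate over $H$. The mean value inequality gives $|\mu(t,z)|\le4/\pi$ whenever the unit disc about $z$ lies in $\{|y|<(1-\delta)(|x|-L)\}$. This proves the first claim.

For $z=x+i|x|$ with $|x|\ge2$, take $H=|x|$ and $\delta=|x|^{-2/7}$. The point $z$ lies at height $h\le\delta|x|+L\le C|x|^{5/7}$ above $\Gamma$. For $w\in\Gamma$ and $d=|x-\operatorname{Re}w|$,

$$
-\operatorname{Re}\big((z-w)^2\big)\le(h+(1-\delta)d)^2-d^2\le h^2/\delta\le C|x|^{12/7}.
$$

Together with (12) and conjugation, this proves the second claim.

Finally let $s_0\downarrow0$. The laws at time $t$ converge weakly, by Lipschitz stability of (1). The drifts then converge at every complex point, so the second bound passes to the limit. The first does so by Montel's theorem and the identity theorem. ∎

The diagonals divide the plane into the right, upper, left and lower sectors. For fixed real $t$, put $B(z)=-\int_z^{+\infty}b(t,w)\,dw$.

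**Lemma 7.** *Let $f=b(t,\cdot)$ or $f=B$. As $r\to\infty$, the function $r^{-2}\log|f(rz)|$ converges in $W^{1,1}_{\rm loc}(\mathbb C)$ and almost everywhere. In each sector, the limit is a constant multiple of $y^2-x^2$. The constant is positive in the right sector, and for $f=b$ also in the left sector. For $f=b$ and almost every $t$, it equals $1/2$ in the upper and lower sectors.*

*Proof.* Both functions have $M_f(r)=O(r^2)$ and satisfy the bound of Lemma 6 on the diagonals. The map $z\mapsto z^2$ takes each sector to a half-plane, where (T3) applies because $12/7<2$. This gives the almost everywhere limit, and (T2) gives convergence in $W^{1,1}_{\rm loc}$. The positivity follows from (11), which also holds for $B$ when $x\ge0$.

Let $U$ be the limit for $b$, and let $\beta$ be its constant in the upper and lower sectors. We have $\beta\le1/2$ by (11). Also $\beta>0$, since a nonconstant subharmonic function is unbounded above. Thus $U\le\beta y^2-cx^2$ everywhere.

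Suppose $\beta<1/2$. By (T2), $|b(t,z)|\le Ce^{\beta'y^2-c'x^2}$ with $\beta'<1/2$ and $c'>0$. Shifting the contour gives $|\hat b(\xi)|\le Ce^{-\xi^2/(4\beta')}$. Since $\hat b=\lambda\sqrt{2\pi}\,e^{-\xi^2/2}\hat\mu_t$, the function $\hat\mu_t$ has Gaussian decay. Lemma 1(a) gives $t\in\mathcal E$. But $Q$ is not affine and $Q*\mu_0$ is not constant, so $\mathcal E$ has capacity zero by Theorem 1. ∎

### 3.1 Descending paths

**Lemma 8.** *Fix a real $t>0$ and $R\ge8$. For all large $r$ there is a path $\Pi$ of length $O(r)$, in $|z|\le 2Rr$, with the following properties.*

1. *It starts in $[3r,4r]$ with a vertical segment of height at most $r$.*
2. *It continues with an arc in $\{x>0,\ r^2\le xy\le4r^2\}$ that ends on $y=Rr$. Along this arc, $|\arg(-b(t,z)\,dz)|\le\pi/4$.*
3. *It stays at distance at least $r^{-7}$ from the zeros of $b(t,\cdot)$.*

*Proof.* Let $U_r(z)=r^{-2}\log|B(rz)|$, and let $U$ be its limit. In the right sector $U=c(y^2-x^2)$ with $c>0$. The arc will be a dilated gradient line of $U_r$, selected by averaging.

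*Starting points.* By Fubini's theorem, there is $x_r\in[3,4]$ such that $U_r-U$ and $\nabla(U_r-U)$ tend to $0$ in $L^1$ on $\{x_r\}\times[0,2]$. In particular $U_r-U\to0$ uniformly there. Since $b$ has $O(r^2)$ zeros in $|z|\le3Rr$, we may also require that this segment, dilated by $r$, is at distance at least $r^{-2}$ from them. Put

$$
\Omega=\{0<x<x_r,\ y<R,\ 1<xy<4\}.
$$

Let $P$ be the set of points $z=x_r+iy$ with

$$
2\le x_ry\le3,\qquad\partial_xU_r(z)<0,\qquad|\arg(-B(rz))|\le\pi/4.
$$

Give $P$ the measure $dm=|\partial_xU_r|\,dy$. By the Cauchy–Riemann equations, $\partial_y\arg B(rz)=r^2\partial_xU_r$. So the argument decreases by $(2c+o(1))r^2$ as $x_ry$ runs from $2$ to $3$. Asymptotically a quarter of the intermediate values satisfy the condition on the argument. Hence $m(P)\ge c/2-o(1)$.

From each $z\in P$, follow $\nabla U_r$ until it leaves $\Omega$, and call this line $\Pi_z$. We discard the finitely many lines that run into critical points. Along a line, $\arg B$ is constant and $|B|$ increases. Thus the line avoids the zeros of $B$, and its dilation satisfies $\arg(b\,dz)=\arg B$, as property 2 requires.

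The lines are disjoint, and $\nabla U_r$ is divergence free along them. Therefore, for Borel $h\ge0$,

$$
\int_P\int_{\Pi_z}h\,|dw|\,dm(z)\le\int_\Omega h\,|\nabla U_r|\,dA. \tag{13}
$$

For the same reason, the measure of the lines that meet a given curve is at most their total flux through it.

*Most lines reach the top.* We have $\nabla U\cdot\nabla(xy)=0$ almost everywhere, so $\int_\Omega|\nabla U_r\cdot\nabla(xy)|\to0$. By (13), the variation of $xy$ is less than $1$ on all lines outside a set of measure $o(1)$. The lines that leave through the side $x=x_r$ have measure at most $\int_0^2(\partial_xU_r)_+dy=o(1)$. All remaining lines end on $y=R$. Taking $h=1$ in (13) shows that at least half of $P$ gives lines of length $O(1)$.

*Most lines avoid the zeros of $b$.* Return to the original scale. Let $z_0$ be a point of a line at distance $r^{-7}$ from a zero of $b$. It is at distance at least $r^{-2}/2$ from the start of the line. On the part of the line before $z_0$ we have $e^{-Cr^2}\le|B|\le|B(z_0)|$.

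Apply (T4) to $\log|B/B(z_0)|$ around $z_0$, with $\varrho=r^{-2}/2$ and $M=Cr^2$. This gives $|B|\le C|B(z_0)|$ on $|z-z_0|\le r^{-6}$, and hence $|B'/B|(z_0)\le Cr^6$. The total flux of the lines through the circles of radius $r^{-7}$ about the zeros of $b$ is therefore at most

$$
r^{-2}\cdot O(r^2)\cdot2\pi r^{-7}\cdot Cr^6=O(1/r).
$$

So some line has all the required properties. Join its starting point vertically to the real axis. ∎

Applying Lemma 8 to $-X$ and reflecting gives a path with the corresponding properties in the second quadrant.

**Proposition 1.** *There is no disc $D$ and no $\kappa\in(0,1/2)$ for which $\log|\mu(t,z)|\le Ce^{\kappa y^2}$ on $D\times\mathbb C$.*

*Proof.* Suppose that such a bound holds. By (11) and Lemmas 3 and 7, almost every real $t_0\in D$ is regular for $b$ and has constant $1/2$ in Lemma 7. Fix such a $t_0$. We first show that $F(t_0,\cdot)$ has finite order.

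Choose $\kappa'\in(\kappa,1/2)$, and then $R\ge8$ such that

$$
\tfrac12(y^2-x^2)\ge\kappa'y^2+1\qquad\text{for }|x|\le1,\ R/2\le y\le R. \tag{14}
$$

There is $q$ such that, for large $r$ and $\tau=r^{-q}$, inequality (8) holds for $b$ whenever $|t-t_0|\le\tau$, $|z|\le2Rr$, and $z$ is at distance at least $r^{-7}$ from the zeros of $b(t_0,\cdot)$.

*Bound on the descending paths.* Let $\Pi$ be the path of Lemma 8 at time $t_0$, with initial point $z_0$ and length $L=O(r)$. Let $|t-t_0|\le\tau$. By (8), the arguments of $b(t,z)$ and $b(t_0,z)$ differ by at most $\pi/6$ on $\Pi$. So $\operatorname{Re}(b(t,z)\,dz)\le0$ on the arc. On the vertical segment, $|b(t,z)|\le e^{-cr^2}$ by Lemma 7, (T2) and (8). Consequently

$$
G(w,z):=\exp\Big(2\int_w^zb(t,w')\,dw'\Big)
$$

satisfies $|G(w,z)|\le2$ whenever $w$ precedes $z$ on $\Pi$.

Equation (7) reads $\mu'=2b\mu+2\partial_tF$. Integrating it twice along $\Pi$ gives $F=F_0+\mathcal KF$, where

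$$
F_0(t,z)=F(t,z_0)+\mu(t,z_0)\int_{z_0}^zG(z_0,w)\,dw,\qquad \mathcal Kf(t,z)=2\int_{z_0}^z\!\int_{z_0}^{w}G(w',w)\,\partial_tf(t,w')\,dw'dw.
$$

Here $|F_0|\le Cr$. Applying Cauchy's estimate $j$ times in $t$, with step $\tau/(2j)$, we get

$$
\sup_{|t-t_0|\le\tau/2,\ z\in\Pi}|\mathcal K^jf|\le\frac{(8jL^2/\tau)^j}{(2j)!}\|f\|\le\frac{(8L^2/\tau)^j}{j!}\|f\|,
$$

where $\|f\|$ is the supremum over $|t-t_0|\le\tau$ and $z\in\Pi$. Hence $F=\sum_j\mathcal K^jF_0$, and

$$
|F(t,z)|\le\exp(r^{q+3})\qquad\text{for }|t-t_0|\le\tau/2,\ z\in\Pi. \tag{15}
$$

The same bound holds on the path in the second quadrant.

*Bound across the top.* Use Fubini's theorem as in Lemma 8, together with (14). We find $Y\in[Rr/2,Rr]$ such that the segment $\Sigma=[-r,r]+iY$ is at distance at least $r^{-2}$ from the zeros of $b(t_0,\cdot)$, and $\log|b(t_0,\cdot)|\ge\kappa'Y^2+r^2/2$ on $\Sigma$. Apply Harnack's inequality to $Cr^2-\log|b(t_0,\cdot)|$, and then (8). For $|t-t_0|\le\tau$ and $\operatorname{dist}(z,\Sigma)\le r^{-5}$ we obtain

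$$
|b(t,z)|\ge\Lambda:=e^{\kappa'Y^2}.
$$

On the same set, our hypothesis gives $|\mu|\le e^M$ with $M=Ce^{\kappa(Y+1)^2}$.

Both descending paths meet $\Sigma$. Pick $z_1\in\Sigma\cap\Pi$, and put

$$
h=8r/\Lambda,\qquad j_0=\lceil2M\rceil,\qquad A_0=(4/\tau)\exp(r^{q+3}).
$$

Since $\kappa<\kappa'$, we have $j_0h\le\min(\tau/8,r^{-5})$ for large $r$. For $0\le j\le j_0$, let $N_j$ be the supremum of $|\mu|$ over $|t-t_0|\le\tau/8+jh$ and $\operatorname{dist}(z,\Sigma)\le jh$. By (7),

$$
b\mu=\tfrac12\mu'-\partial_tF(t,z_1)-\int_{z_1}^z\partial_t\mu(t,w)\,dw.
$$

Cauchy's estimates and (15) give, for $j<j_0$,

$$
N_j\le\frac1\Lambda\Big(A_0+\frac{1/2+3r}{h}N_{j+1}\Big)\le A_0+\tfrac12N_{j+1}.
$$

Thus $N_0\le2A_0+2^{-j_0}e^M\le2A_0+1$. It follows that $|F(t_0,\cdot)|\le\exp(r^{q+4})$ on $\Sigma$.

*Finite order.* Join the two descending paths along $\Sigma$, and add the complex conjugate of the result. This gives a closed curve that winds once around every point of the disc $|z|\le r$. By the maximum principle, $|F(t_0,z)|\le\exp(r^{q+4})$ on that disc, for all large $r$. So $\mu(t_0,\cdot)$ has finite order for almost every real $t_0\in D$.

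Write $\mu(t,z)=\sum_na_n(t)z^n$. The $a_n$ are uniformly bounded on $D$. By what we have just shown, there are $C,\rho$ and a compact set of times of positive length on which $|a_n|\le Cn^{-n/\rho}$ for all $n\ge1$. By (T1), $|a_n|\le Cn^{-\omega n/\rho}$ on a smaller disc. So $\mu$ has uniformly finite order on that disc.

*The contradiction.* Choose a time in the smaller disc that is regular for $\mu$ and has constant $1/2$ in Lemma 7. At this time $J$ is a nonconstant entire function of finite order. Choose $r_j$ by (3) with $f=J$. By (T2), a subsequence of $\log|J(r_jz)|/M_J(r_j)$ converges to a subharmonic $w$ with $\sup_{|z|\le1}w\ge1$.

By Lemmas 6 and 7 and (T2), $J$ is bounded on $\{|y|\le\theta|x|\}$ for each $\theta<1$. So $w\le0$ in the left and right sectors. By Lemmas 4 and 7, $w$ is constant in the upper sector and in the lower sector. Thus $w$ is bounded above on $\mathbb C$, and hence constant. This is incompatible with $w\le0$ in the right sector and $\sup_{|z|\le1}w\ge1$. ∎

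**Theorem 2.** *Assume (Gauss). For every $\vartheta<\ell$,*

$$
|\gamma_k(t)|\le Ce^{-\vartheta\sqrt{2k\log k}},\qquad k\ge1, \tag{16}
$$

*locally uniformly in $t>0$. Moreover (2) holds for all $t>0$ outside a set of logarithmic capacity zero.*

*Proof.* In the original variables, Lemma 5 gives $\log|\mu(t,z)|\le C(1+y^2)e^{y^2/(2\ell^2)}$. Apply Lemma 1(b) with $Y=\vartheta'\sqrt{\log k}$, where $\max(\vartheta,0)<\vartheta'<\ell$. Then $M=o(\sqrt k)$, and (16) follows uniformly on the complex discs of Lemma 5.

Suppose that the upper limit in (2) is less than $-\ell$ on a set of positive capacity. Then, in one of these discs, (16) holds with some exponent $\vartheta_1>\ell$ and a fixed $C$ on a compact set of positive capacity. By (T1), it holds on a smaller disc with the exponent $\omega\vartheta_1+(1-\omega)\vartheta$, for every $\vartheta<\ell$. This exponent exceeds $\ell$ when $\vartheta$ is close to $\ell$. Lemma 1(c) then gives $\log|\mu|\le Ce^{\kappa y^2}$ with $\kappa<1/(2\ell^2)$. After rescaling, this contradicts Proposition 1. ∎

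## 4 Complexity

**Approximation of expectations.** The failure of (AD) does not spoil the truncation of the dynamics in the test equation. Put

$$
\alpha_k(x)=\int Q(x-u)\varphi_k(u)\,du,\qquad Q_K(x,u)=\sum_{k\le K}\alpha_k(x)\varphi_k(u).
$$

Let $\tilde X^K$ solve (1) with the kernel $Q_K$ and the same $X_0$ and $W$. This is the projected process of [7].

**Theorem 3.** *Let $Q(x)=\lambda e^{-x^2/2}$, and let $\mu_0$ be sub-Gaussian. For every $T>0$,*

$$
\sup_{t\le T}\mathbb E|X_t-\tilde X^K_t|\le Ce^{-cK}.
$$

*Thus $K=O(|\log\epsilon|)$ gives a truncation bias of at most $\epsilon$ for a Lipschitz payoff.*

*Proof.* As computed in [6], $\alpha_k(x)=\lambda\pi^{1/4}2^{-k/2}x^ke^{-x^2/4}/\sqrt{k!}$. Hence

$$
\sum_k\theta^k\alpha_k(x)^2=\lambda^2\sqrt\pi\,e^{(\theta-1)x^2/2}.
$$

The variables $X_t$, $t\le T$, are uniformly sub-Gaussian. Taking $\theta>1$ close to $1$ gives $\mathbb E|\alpha_k(X_t)|\le Ce^{-ck}$.

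If $f$ lies in the span of $\varphi_0,\dots,\varphi_K$, then $\|f^{(j)}\|_2\le CK^{j/2}\|f\|_2$ for $j=1,2$. The inequality $\|h\|_\infty^2\le\|h\|_2\|h'\|_2$ then gives $\|f\|_\infty+\|f'\|_\infty\le CK^{3/4}\|f\|_2$. Applying this to $Q_K(x,\cdot)$ and $\partial_xQ_K(x,\cdot)$ shows that $Q_K$ has Lipschitz constant $O(K^{3/4})$. Since $|\gamma_k|\le1$, Gronwall's lemma yields

$$
\sup_{t\le T}\mathbb E|X_t-\tilde X_t^K|\le Ce^{CK^{3/4}}\sum_{k>K}\sup_{t\le T}\mathbb E|\alpha_k(X_t)|\le Ce^{-cK}.\qquad∎
$$

**Density estimation.** Let $K_t(\epsilon)$ be the least $K$ with $\|\mu_t-\mu_t^K\|_2\le\epsilon$. An estimator with values in the span of $\varphi_0,\dots,\varphi_K$ can have root mean square $L^2$ error at most $\epsilon$ only if $K\ge K_t(\epsilon)$. This is so however its coefficients are computed.

**Theorem 4.** *Assume (Gauss). For every $t>0$ outside a set of capacity zero,*

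$$
\limsup_{\epsilon\to0}\ K_t(\epsilon)\,\frac{\log|\log\epsilon|}{|\log\epsilon|^2}=\frac1{4\ell^2}.
$$

*At these times, any such estimator with $K\le C|\log\epsilon|$ has error at least $\epsilon^{o(1)}$ along a sequence $\epsilon\to0$.*

*Proof.* Summing (16) gives $\|\mu_t-\mu_t^K\|_2\le e^{-(\ell-o(1))\sqrt{2K\log K}}$. The relation $(\ell+o(1))\sqrt{2K\log K}=|\log\epsilon|$ is equivalent to

$$
K\sim\frac{|\log\epsilon|^2}{4\ell^2\log|\log\epsilon|}.
$$

This proves the upper bound. By (2), there are $k_j\to\infty$ with $|\gamma_{k_j}(t)|=e^{-(\ell+o(1))\sqrt{2k_j\log k_j}}$. For $\epsilon=|\gamma_{k_j}(t)|/2$ we have $K_t(\epsilon)\ge k_j$, which proves the lower bound.

For the last claim take $\epsilon=e^{-(k_j-1)/C}$. Then $K<k_j$, so the error is at least $|\gamma_{k_j}(t)|=\epsilon^{o(1)}$. ∎

## 5 Conclusions

For scalar equations with additive noise and a Lipschitz convolution kernel, exponential convergence of the Hermite projection on a time interval requires an affine drift. In the Gaussian test equation, the dynamics and the density need different truncation levels. A level of order $|\log\epsilon|$ suffices for the dynamics. For the density, a level of order $|\log\epsilon|^2/\log|\log\epsilon|$ suffices, and it is necessary along a sequence of accuracies at almost every time. The density complexity bound of [7] therefore does not apply to this equation with the truncation prescribed there.

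Our lower bound holds along a subsequence of indices and outside a set of times of capacity zero. We have not shown that this set is empty. We also leave open whether every Lipschitz convolution kernel with non-affine drift rules out decay of order $\exp(-k^\theta)$ with $\theta>1/2$.
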